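# Oracle complexity of regularized gap functions for nonsmooth strongly monotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how efficiently a variational inequality problem can be solved from the values and subgradients of its regularized gap function $f_\gamma$ alone. The map is strongly monotone with modulus $\lambda$ and Lipschitz with modulus $L=\kappa\lambda$ on a closed convex subset of $R^n$ with nonempty interior. For $\gamma\ge L^2/\lambda$, a deterministic method halves the distance to the solution with $e^{O(\kappa)}(\gamma/\lambda)^{O(1)}$ queries, independently of $n$. For unconstrained problems with large $\kappa$ and sufficiently large $n$, the deterministic complexity is $e^{\Theta(\kappa)}$ for every $\gamma$. On the second-order cone it is at least exponential in $n$ when $L/\max\{\lambda,\gamma\}$ exceeds an absolute constant. With randomization, a number of queries polynomial in $\max\{L,\gamma\}/\min\{\lambda,\gamma\}$ always suffices in mean square.

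**Keywords** Nonsmooth variational inequality problem · Regularized gap function · Oracle complexity · Subgradient method

**Mathematics Subject Classification** 49J40 · 49J52 · 90C33 · 90C60

## 1 Introduction

Let $P\subset R^n$ be closed and convex with nonempty interior. For $0<\lambda\le L$, let $\mathcal M(P,\lambda,L)$ be the class of maps $F:P\to R^n$ satisfying
$$\langle F(x)-F(y),x-y\rangle\ge\lambda\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|\qquad\forall x,y\in P,$$
and put $\kappa:=L/\lambda$. For such a map, the variational inequality problem VIP$(F,P)$ has exactly one solution [7, Theorem 2.3.3], that is, one $x^*\in P$ with
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in P.\tag{1}$$
The merit function approach replaces (1) by the minimization over $P$ of Fukushima's regularized gap function [9]
$$f_\gamma(x):=\max_{z\in P}\Big\{\langle F(x),x-z\rangle-\frac\gamma2\|x-z\|^2\Big\},\qquad\gamma>0.\tag{2}$$
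Ng and Tan [17] justified this reformulation for nonsmooth $F$. They computed the Clarke–Rockafellar directional derivatives of $f_\gamma$, showed that every $x\ne x^*$ has a feasible descent direction, and proved the error bound [17, Theorem 2]
$$\min\Big\{\frac\lambda4,\frac{\lambda^2}{2\gamma}\Big\}\|x-x^*\|^2\le f_\gamma(x)\qquad\forall x\in P.\tag{3}$$
They deduced the convergence of a method of Armijo type. Li, Meng and Yang [15] later obtained Kurdyka–Łojasiewicz inequalities and a linearly convergent method for the related D-gap function.

In these methods the search direction is built from the vector $F(x)$, and the derivative of the merit function appears only in the analysis. A general-purpose optimization method would see only $f_\gamma$ and its subgradients. We ask whether that information is enough to solve (1) efficiently. For comparison, when $F$ is available, the iteration $x\mapsto\mathrm{Proj}_P(x-\lambda L^{-2}F(x))$ halves the distance to $x^*$ in $O(\kappa^2)$ steps.

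The theory of general Lipschitz minimization does not settle the question. Goldstein stationary points can be found at a dimension-free cost by randomized methods [3, 4, 21]. Jordan et al. [11] proved that no deterministic method achieves this. Kornowski [13] and Ding and Yuan [5, 6] have recently given deterministic lower bounds exponential in $n$. These bounds concern arbitrary Lipschitz functions. The deterministic dimension-free bounds of [11] and of Kong and Lewis [12] depend on a modulus of smoothness or of nonconvexity. Our assumptions provide no such modulus, and $f_\gamma$ need not even be directionally differentiable.

Let $N(P,\lambda,L,\gamma)$ be the number of queries that a deterministic method needs to halve the distance to $x^*$ (Definition 1). We prove the following, with absolute constants $c,C>0$.

* If $\gamma\ge L^2/\lambda$, then $N\le e^{C\kappa}(\gamma/\lambda)^C$ for every $P$ and $n$. Thus these gap functions escape the dimension dependence found in [5, 6, 11, 13].
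* If $P=R^n$, $n\ge3$ and $\kappa\ge C$, then $\min\{e^{c\kappa},n/4\}\le N\le e^{C\kappa}$ for every $\gamma$.
* If $P$ is the second-order cone, $n\ge C$ and $L\ge C\max\{\lambda,\gamma\}$, then $N\ge e^{cn}$. Thus the first statement requires some restriction on $\gamma$, although (3) requires none.
* For every $P$ and $\gamma$, a randomized method halves the distance in mean square with a number of queries polynomial in $\max\{L,\gamma\}/\min\{\lambda,\gamma\}$.

The paper is arranged as follows. Section 2 describes what a subgradient of $f_\gamma$ reveals about $F$. Section 3 proves an inequality for weighted moving averages. It is a frequency-domain argument in the tradition of Zames and Falb [20], which Lessard, Recht and Packard [14] brought to optimization. The new ingredient is a choice of weights on many time scales, which compensates for subgradients that may point almost exactly the wrong way. The deterministic method is given in Sect. 4 and the lower bounds in Sect. 5. Section 6 obtains the randomized bound by adapting known techniques.

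## 2 Notation and preliminary results

The letters $c,C$ denote positive absolute constants whose values may change. For $x\in P$ put
$$\pi_\gamma(x):=\mathrm{Proj}_P\big(x-F(x)/\gamma\big),\qquad r(x):=x-\pi_\gamma(x),\qquad\nu(x):=F(x)-\gamma r(x).$$
The residual $r$ vanishes exactly at $x^*$. The characterization of projections gives
$$\langle\nu(x),z-\pi_\gamma(x)\rangle\ge0\qquad\forall z\in P.\tag{4}$$
The maximum in (2) is attained at $\pi_\gamma(x)$, so
$$f_\gamma(x)=\frac\gamma2\|r(x)\|^2+\langle\nu(x),r(x)\rangle,\tag{5}$$
where both terms are nonnegative.

The function $(x,y)\mapsto\|y\|^2/(2\gamma)-(\gamma/2)\,\mathrm{dist}^2(x-y/\gamma,P)$ is continuously differentiable and equals $f_\gamma(x)$ at $y=F(x)$. Hence, at interior points where $F$ is differentiable,
$$\nabla f_\gamma(x)=F'(x)^Tr(x)+\nu(x).\tag{6}$$
Let $\partial f_\gamma(x)$ be the convex hull of all limits of gradients $\nabla f_\gamma(x_k)$ with $x_k\in\operatorname{int}P$ and $x_k\to x$. Along feasible directions, the support function of this set is the Clarke–Rockafellar derivative computed in [17, Theorem 1].

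**Definition 1** A *query* at $x\in P$ returns $f_\gamma(x)$ and some $\xi\in\partial f_\gamma(x)$, with $\xi=\nabla f_\gamma(x)$ at interior points of differentiability. A *method* knows $P,\lambda,L,\gamma$ and a starting point $\tau_0\in P$. It chooses its queries adaptively and returns a point $\bar x\in P$. We denote by $N(P,\lambda,L,\gamma)$ the least number of queries with which some deterministic method guarantees
$$\|\bar x-x^*\|\le\tfrac12\|\tau_0-x^*\|$$
for all $F\in\mathcal M(P,\lambda,L)$, all $\tau_0\in P$ and all admissible answers.

**Lemma 1** *Let $F\in\mathcal M(P,\lambda,L)$, $x\in P$ and $\xi\in\partial f_\gamma(x)$. Then*
$$\|\xi-\nu(x)\|\le L\|r(x)\|,\qquad\langle\xi-\nu(x),r(x)\rangle\ge\lambda\|r(x)\|^2.\tag{7}$$

*Proof* The gradients in (6) satisfy (7). These conditions are convex in $\xi$ and closed in $(x,\xi)$. At an interior point, $\partial f_\gamma$ may be computed while avoiding any null set [2, Theorem 2.5.1]. Rademacher's theorem therefore gives (7) on $\operatorname{int}P$, and passing to limits gives it on $P$. □

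The next lemma is a converse: up to a factor 2 in the moduli, (7) is the only restriction on the subgradients at finitely many points. Modifying a function near the queries is a standard device in lower bounds (cf. [11]). Here the modification must also preserve strong monotonicity.

**Lemma 2** *Let $F_0\in\mathcal M(R^n,2\lambda,L/2)$, and let $r,\nu,x^*$ be associated with VIP$(F_0,P)$. Let $x_1,\dots,x_m\in P\setminus\{x^*\}$ be distinct, and suppose that vectors $\xi_k$ satisfy*
$$\|\xi_k-\nu(x_k)\|\le\tfrac L2\|r(x_k)\|,\qquad\langle\xi_k-\nu(x_k),r(x_k)\rangle\ge2\lambda\|r(x_k)\|^2.\tag{8}$$
*Then there is $F\in\mathcal M(R^n,\lambda,L)$ which agrees with $F_0$ at $x^*,x_1,\dots,x_m$ and whose gap function satisfies $\partial f_\gamma(x_k)=\{\xi_k\}$ for each $k$. If $F_0$ is $C^\infty$, so is $F$.*

*Proof* Write $r_k=r(x_k)$ and $\xi_k-\nu(x_k)=\mu_kr_k+\zeta_k$ with $\zeta_k\perp r_k$. Define
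$$J_k^T:=\mu_kI+\frac{\zeta_kr_k^T-r_k\zeta_k^T}{\|r_k\|^2}.$$
Then $J_k^Tr_k=\xi_k-\nu(x_k)$. The symmetric part of $J_k$ is $\mu_kI$ with $\mu_k\ge2\lambda$, and $\|J_k\|=\|\xi_k-\nu(x_k)\|/\|r_k\|\le L/2$.

Choose $\delta>0$ so that the closed $\delta$-balls around the $x_k$ are disjoint and miss $x^*$. Since $\int_0^\delta dt/t=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ which equals 1 near 0, vanishes on $[\delta,\infty)$, and satisfies $|t\chi'(t)|\le\lambda/L$. Set
$$F(x):=F_0(x)+\sum_k\chi(\|x-x_k\|)\big[F_0(x_k)+J_k(x-x_k)-F_0(x)\big].$$
The $k$th bracket has norm at most $L\|x-x_k\|$. Thus, almost everywhere, $F'(x)$ is within $\lambda$ of a convex combination of $F_0'(x)$ and one $J_k$. Its symmetric part is at least $\lambda I$, and its norm is at most $L/2+\lambda\le L$. As $F$ is locally Lipschitz, it belongs to $\mathcal M(R^n,\lambda,L)$. Near $x_k$ it is affine with Jacobian $J_k$, so (6) completes the proof. □

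Part (i) of the following lemma is the known strong monotonicity of the residual for large $\gamma$ (cf. Zhao and Li [22]).

**Lemma 3** *Let $F\in\mathcal M(P,\lambda,L)$, $\gamma=1$ and $L^2\le\lambda$.*

(i) *For $x,y\in P$,*
$$\langle r(x)-r(y),x-y\rangle\ge\tfrac12\big(\lambda\|x-y\|^2+\|r(x)-r(y)\|^2\big).$$
*Consequently $\frac\lambda2\|x-y\|\le\|r(x)-r(y)\|\le2\|x-y\|$.*

(ii) *Let $y\in P$. Let $z$ be either $\mathrm{Proj}_P(y-\lambda L^{-2}\xi)$ with $\xi\in\partial f_\gamma(y)$, or $\pi_\gamma(y)$. Then $x:=(7y+z)/8$ satisfies*
$$32\langle r(x),y-x\rangle\ge\|y-x\|^2+\kappa^{-2}\|r(x)\|^2.\tag{9}$$
*If $z=\pi_\gamma(y)$, then also $\|x-x^*\|\le\|y-x^*\|$.*

*Proof* Let $\Delta$ denote the difference between values at $x$ and $y$. Two applications of (4) give $\langle\Delta r-\Delta F,\Delta x-\Delta r\rangle\ge0$. Hence
$$\langle\Delta r,\Delta x\rangle\ge\lambda\|\Delta x\|^2+\|\Delta r\|^2-L\|\Delta x\|\|\Delta r\|,$$
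and (i) follows from $L\le\sqrt\lambda$.

For (ii), put $s=y-z$. We claim that
$$\langle r(y),s\rangle\ge\tfrac12\big(\|s\|^2+\kappa^{-2}\|r(y)\|^2\big).\tag{10}$$
This is clear if $s=r(y)$. Otherwise put $\zeta=\lambda L^{-2}(\xi-\nu(y))$. The projection inequality for $z$, tested at $\pi_\gamma(y)$, combines with (4) to give $\langle\zeta-s,s-r(y)\rangle\ge0$. By (7),
$$\langle r(y),s\rangle\ge\|s\|^2+\kappa^{-2}\|r(y)\|^2-\kappa^{-1}\|r(y)\|\|s\|,$$
which proves (10).

By (i), $\|r(x)-r(y)\|\le\|s\|/4$. Therefore
$$\langle r(x),s\rangle\ge\frac{\|s\|^2}4+\frac{\|r(y)\|^2}{2\kappa^2}\ge\frac{7\|s\|^2}{32}+\frac{\|r(x)\|^2}{4\kappa^2}.$$
As $s=8(y-x)$, (9) follows. The last assertion follows by expanding $\|y-x^*-r(y)/8\|^2$ and using $\langle r(y),y-x^*\rangle\ge\|r(y)\|^2/2$. □

## 3 Moving averages

In this section $F\in\mathcal M(P,\lambda,L)$, $\gamma=1$ and $L^2\le\lambda$. In particular $\lambda\le\kappa^{-2}\le1$.

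Let $\alpha\in(0,1/4]$ be a parameter, to be fixed in Sect. 4. The constants $C$ in this section do not depend on it. Define
$$\varphi(p):=\min\Big\{p,\ \max\Big\{\frac{p^2}L,\frac{\sqrt{\lambda p}}\kappa\Big\}\Big\},\qquad p_0:=\alpha\lambda^2,\qquad p_l:=\min\{1,\ p_{l-1}+\alpha\varphi(p_{l-1})\}.$$
The two terms in the maximum cross at $p=\lambda$. Let $T$ be the first index with $p_T=1$. Put $p_{-1}:=0$ and
$$w_l:=p_l-p_{l-1}\quad(0\le l\le T),\qquad h_0:=0,\qquad h_l:=2^{l-T-1}\quad(1\le l\le T).$$
The weights $w_l$ are positive and sum to 1.

On $\ell^2(Z,R^n)$, with its usual inner product and norm, define
$$(M_lu)_k:=\sum_{j\ge1}h_l(1-h_l)^{j-1}u_{k-j},\qquad D_l:=I-M_l,\qquad D:=\sum_{l=0}^Tw_lD_l.$$
Thus $M_0=0$, and the other $M_l$ are averages of the past.

We write $\hat u(\omega)=\sum_ku_ke^{-\mathrm ik\omega}$, denote its Euclidean length by $|\hat u|$, and use $\int$ for the mean over $\omega\in[-\pi,\pi]$. The Fourier multiplier of $D_l$ is
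$$\frac{1-e^{-\mathrm i\omega}}{1-(1-h_l)e^{-\mathrm i\omega}}=a_l+\mathrm ib_l,$$
where, with $\sigma:=|1-e^{-\mathrm i\omega}|$,
$$a_l=\frac{(1-h_l/2)\sigma^2}{h_l^2+(1-h_l)\sigma^2},\qquad b_l=\frac{h_l\sin\omega}{h_l^2+(1-h_l)\sigma^2}.\tag{11}$$
Finally set
$$a:=\sum_lw_la_l,\qquad U:=\sum_l(p_l^2-p_{l-1}^2)a_l.$$

**Lemma 4** (i) $T\le1+\frac2\alpha\big(3\kappa+\ln\frac1{p_0}\big)$.

(ii) *For $\omega\ne0$,*
$$\sum_l\sqrt{p_l}\,|b_l|\le C\sqrt a,\qquad\sum_lp_l|b_l|\le Ca,\qquad\sum_lp_l^2|b_l|\le CU,\qquad U\le Ca^2.$$

*Proof* For $l\ge1$ we have $p_l\le\frac54p_{l-1}$, and hence $\varphi(p_l)\le2\varphi(p_{l-1})$. So $\int_{p_{l-1}}^{p_l}dp/\varphi(p)\ge\alpha/2$ for $1\le l<T$. Assertion (i) follows from
$$\int_{p_0}^1\frac{dp}{\varphi(p)}\le\ln\frac1{p_0}+\int_0^\lambda\frac{\kappa\,dp}{\sqrt{\lambda p}}+\int_\lambda^\infty\frac{L\,dp}{p^2}=\ln\frac1{p_0}+3\kappa.$$

For (ii), let $j$ be the largest index with $h_j\le\sigma$. Since $h_l\le1/2$ and $|\sin\omega|\le\sigma$, (11) gives
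$$|b_l|\le2^{1-|l-j|}\ \text{ for all }l,\qquad\tfrac38\le a_l\le2\ \text{ for }l\le j,\qquad0\le a_l\le2^{1-|l-j|}\ \text{ for }l>j.$$
Moreover $p_l\le(5/4)^{|l-j|}p_j$ and $(5/4)^2<2$. Summing geometric series, we obtain $\sum_lp_l^t|b_l|\le Cp_j^t$ for $t=\frac12,1,2$, together with $a\ge\frac38p_j$ and $\frac38p_j^2\le U\le Cp_j^2$. These estimates imply (ii). □

**Proposition 1** *There is an absolute $\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$. Let $(x_k)_{k\in Z}\subset P$, let $u_k:=x_k-x^*$ be absolutely summable, and put $\rho_k:=r(x_k)$. Then*
$$\langle\rho,Du\rangle\ge-C\alpha\big(\|Du\|^2+\kappa^{-2}\|\rho\|^2\big).\tag{12}$$

*Proof* Put $G_k:=F(x_k)-F(x^*)$. The sequences $G$ and $\rho$ are absolutely summable. For sequences $v,v'$, let $[v,v']_l:=\int a_l\operatorname{Re}\langle\hat v,\hat v'\rangle$. By Parseval's identity, $[v,v']_0=\langle v,v'\rangle$, and for $l\ge1$
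$$[v,v']_l=\frac12\sum_k\sum_{j\ge1}h_l(1-h_l)^{j-1}\langle v_k-v_{k-j},v'_k-v'_{k-j}\rangle.$$
Apply the two-point inequalities for $F$ and $r$ to the pairs $(x_k,x_{k-j})$, or to $(x_k,x^*)$ when $l=0$. With $E_l:=\lambda[u,u]_l+[\rho,\rho]_l$, this gives
$$[G,u]_l\ge\lambda[u,u]_l,\qquad[G,G]_l\le L^2[u,u]_l,\qquad[\rho,u]_l\ge\tfrac12E_l.\tag{13}$$
We also have
$$\langle v,D_lv\rangle=[v,v]_l,\qquad\big|\langle v,D_lv'\rangle-[v,v']_l\big|\le\int|b_l||\hat v||\hat v'|.\tag{14}$$

We estimate $\langle\rho,D_lu\rangle$ in two ways. Directly from (13) and (14),
$$\langle\rho,D_lu\rangle\ge\tfrac12E_l-\int|b_l||\hat\rho||\hat u|.\tag{15}$$
For the second estimate let $l\ge1$. By (4),
$$\langle\nu(x_k),\pi_\gamma(x_k)-\pi_\gamma(x_{k-j})\rangle\le0,$$
where $\nu(x_k)=F(x^*)+G_k-\rho_k$ and $\pi_\gamma(x_k)=x^*+u_k-\rho_k$. Average over $j$ with the weights of $M_l$ and sum over $k$. The term $F(x^*)$ disappears because the entries of $D_l(u-\rho)$ sum to zero. Hence $\langle G-\rho,D_l(u-\rho)\rangle\le0$, that is,
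$$\langle\rho,D_lu\rangle\ge\langle\rho,D_l\rho\rangle+\langle G,D_lu\rangle-\langle G,D_l\rho\rangle.$$
By (13) and $L^2\le\lambda$, we have $|[G,\rho]_l|\le E_l/2$. Therefore
$$\langle\rho,D_lu\rangle\ge\tfrac12E_l-\int|b_l||\hat G|\big(|\hat u|+|\hat\rho|\big).\tag{16}$$

Use (15) for $l=0$, where $b_0=0$. Use it also for those $l\ge1$ with $p_{l-1}\le\lambda$, where $w_l\le\alpha\sqrt{\lambda p_l}/\kappa$. Use (16) for the other indices, where both $w_l\le\alpha p_l^2/L$ and $w_l\le\alpha p_l$. Put
$$E:=\sum_lw_lE_l=\int a\big(\lambda|\hat u|^2+|\hat\rho|^2\big).$$
Multiplying by $w_l$, summing, and applying Lemma 4 (ii), we obtain
$$\langle\rho,Du\rangle\ge\frac E2-C\alpha\Big(\frac{\sqrt\lambda}\kappa\int\sqrt a\,|\hat\rho||\hat u|+\frac1L\int U|\hat G||\hat u|+\int a|\hat G||\hat\rho|\Big).$$

Both $a$ and $U$ are nonnegative combinations of the $a_l$. So (13) gives $\int a|\hat G|^2\le L^2\int a|\hat u|^2$, and the same with $U$ in place of $a$. By the Cauchy–Schwarz inequality, the three terms in parentheses are at most
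$$\tfrac12\big(\kappa^{-2}\|\rho\|^2+E\big),\qquad\int U|\hat u|^2,\qquad\tfrac12E,$$
respectively. Since $a$ is the real part of the multiplier of $D$,
$$\int U|\hat u|^2\le C\int a^2|\hat u|^2\le C\|Du\|^2.$$
For small $\alpha$ the total coefficient of $E$ is nonnegative, and (12) follows. □

## 4 An averaged subgradient method

Let $\gamma\ge L^2/\lambda$. Dividing $F,f_\gamma,\lambda,L$ and $\gamma$ by $\gamma$ puts us in the setting of Sect. 3. We state the method in these units.

**Algorithm**

*Step 1.* Let $K:=\lceil2^T/p_0^2\rceil$. Set $v_{l,1}:=\tau_0$ for $0\le l\le T$, and set $k:=1$.

*Step 2.* Query $y_k:=\sum_lw_lv_{l,k}$ and obtain $\xi_k\in\partial f_\gamma(y_k)$.

*Step 3.* Set
$$x_k:=\tfrac78y_k+\tfrac18\mathrm{Proj}_P\big(y_k-\lambda L^{-2}\xi_k\big),\qquad v_{l,k+1}:=(1-h_l)v_{l,k}+h_lx_k.$$

*Step 4.* If $k<K$, increase $k$ by one and go to Step 2. Otherwise return $\bar x:=(x_1+\dots+x_K)/K$.

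All these points lie in $P$. The method stores $O(T)$ vectors and uses no function values.

**Theorem 1** *Let $F\in\mathcal M(P,\lambda,L)$ and $\gamma\ge L^2/\lambda$. If $\alpha$ is a sufficiently small absolute constant, then $\|\bar x-x^*\|\le\frac12\|\tau_0-x^*\|$ for every choice of the subgradients. Consequently*
$$N(P,\lambda,L,\gamma)\le e^{C\kappa}(\gamma/\lambda)^C.\tag{17}$$
*For $P=R^n$, one has $N(R^n,\lambda,L,\gamma)\le e^{C\kappa}$ for every $\gamma>0$.*

*Proof* Work in the units above, and put $R:=\|\tau_0-x^*\|$. For the analysis, we extend the run to all integers $k$, writing $u_k=x_k-x^*$. For $k\le0$ set $x_k=y_k=x^*$. For $k>K$ define recursively
$$y_k:=x^*+\sum_lw_l(M_lu)_k,\qquad x_k:=\tfrac78y_k+\tfrac18\pi_\gamma(y_k).$$
Here $y_k$ is a convex combination of $x^*$ and earlier points, so it lies in $P$.

By Lemma 3 (ii), $\|u_k\|\le\|y_k-x^*\|$ for $k>K$. Since $M_0=0$, the sums $S_m:=\sum_{k\le m}\|u_k\|$ satisfy $S_m\le S_K+(1-w_0)S_m$. Hence $u$ is absolutely summable, and Proposition 1 applies.

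Let $e_k:=y_k-x_k$ and $\rho_k:=r(x_k)$. Solving the recursion for $v_{l,k}$ gives $e=g-Du$, where
$$g_k:=\sum_lw_l(1-h_l)^{k-1}(\tau_0-x^*)\quad(1\le k\le K)$$
and $g_k:=0$ otherwise. By the choice of $K$,
$$\|g\|\le\big(p_0\sqrt K+h_1^{-1/2}\big)R\le2p_0\sqrt K\,R.\tag{18}$$

Inequality (9) holds for every pair $(x_k,y_k)$. Put $X:=\|e\|^2+\kappa^{-2}\|\rho\|^2$, which is finite. Summing (9) and using (12), we get
$$\frac X{32}\le\langle\rho,g\rangle-\langle\rho,Du\rangle\le\kappa\sqrt X\,\|g\|+C\alpha\big(X+\|g\|^2\big).$$
Fix $\alpha\le\min\{\alpha_0,1/520\}$ so that $C\alpha\le1/64$ here. Then $\sqrt X\le65\kappa\|g\|$. By Lemma 3 (i) and $\kappa^2\le1/\lambda$,
$$\|u\|\le\frac2\lambda\|\rho\|\le\frac{130}{\lambda^2}\|g\|.$$
Together with (18), this yields
$$\|\bar x-x^*\|\le\|u\|/\sqrt K\le260\alpha R\le R/2.$$

Lemma 4 (i) gives $K\le e^{C\kappa}\lambda^{-C}$, which is (17) in the original units. If $P=R^n$, then $\gamma f_\gamma=\|F\|^2/2$ does not depend on $\gamma$. We may therefore rescale the answers and apply (17) with $\gamma/\lambda=\kappa^2$. □

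*Remark 1* Running the algorithm $\lceil\log_2(1/\varepsilon)\rceil$ times in succession reduces the distance to $x^*$ by the factor $\varepsilon$. Thus the convergence is linear, at a rate independent of $n$.

## 5 Lower bounds

We use resisting oracles in the sense of Nemirovski and Yudin [16]: the answers are chosen first, and a map consistent with them is constructed afterwards. By Lemma 2, $\partial f_\gamma$ will be a singleton at each query. The bounds therefore also hold when a query returns the whole set $\partial f_\gamma$. We may assume that a method never repeats a query and, at the cost of one more query, that its output is among its queries.

The first bound uses the Cauchy–Toeplitz matrix studied by Parter [18] and Tyrtyshnikov [19]. The logarithmic bound on its inverse is known [19], and we include a short proof.

**Lemma 5** *Let $A_{jk}:=\dfrac1{\pi(k-j+1/2)}$ for $0\le j,k\le m$. Then $\|A\|\le1$ and $\langle Au,u\rangle\ge0$ for all $u$. Let $1\le k\le m$, and let $Q_k$ be the projection onto the coordinates $1,\dots,k$. If $u$ is supported on $\{0,\dots,k-1\}$, then*
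$$\|u\|\le C_1\ln(2m)\,\|Q_kAu\|,\tag{19}$$
*where $C_1$ is an absolute constant.*

*Proof* We have
$$A_{jk}=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i(\omega-\pi)/2}e^{\mathrm i(k-j)\omega}\,d\omega.$$
The function $e^{\mathrm i(\omega-\pi)/2}$ has modulus 1 and nonnegative real part on $[0,2\pi]$. This proves the first two assertions.

Put $t_j=j+\frac12$ and $S(t)=\sum_{i=1}^ku_{i-1}/(t-i)$. Then $S(t_j)=-\pi(Au)_j$ for $1\le j\le k$. Let $\Pi_0(t)=\prod_{i=1}^k(t-i)$ and $\Pi_1(t)=\prod_{j=1}^k(t-t_j)$. Lagrange interpolation of the polynomial $\Pi_0S$ at the $t_j$ gives
$$u_{i-1}=\sum_{j=1}^k\frac{\Pi_1(i)}{\Pi_0'(i)}\,\frac{\Pi_0(t_j)}{\Pi_1'(t_j)}\,\frac{S(t_j)}{i-t_j}.\tag{20}$$
Since $\prod_{d=1}^l(1\pm\frac1{2d})\le C(l+1)^{\pm1/2}$,
$$\Big|\frac{\Pi_1(i)}{\Pi_0'(i)}\Big|=\frac12\prod_{d=1}^{i-1}\Big(1-\frac1{2d}\Big)\prod_{d=1}^{k-i}\Big(1+\frac1{2d}\Big)\le C\sqrt{\frac{k+1-i}i},$$
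$$\Big|\frac{\Pi_0(t_j)}{\Pi_1'(t_j)}\Big|=\frac12\prod_{d=1}^{j-1}\Big(1+\frac1{2d}\Big)\prod_{d=1}^{k-j}\Big(1-\frac1{2d}\Big)\le C\sqrt{\frac j{k+1-j}}.$$
For $j\le i$, the coefficient of $S(t_j)$ in (20) is thus at most $C/(1+i-j)$ in absolute value. For $j>i$, put $d=j-i$ and $j'=k+1-j$. The coefficient is then at most
$$\frac Cd\sqrt{\Big(1+\frac di\Big)\Big(1+\frac d{j'}\Big)}\le C\Big(\frac1d+\frac1{\sqrt{id}}+\frac1{\sqrt{j'd}}+\frac1{\sqrt{ij'}}\Big).$$
The matrix with entries $1/(1+|i-j|)$ has row and column sums at most $C\ln(2k)$. Each of the last three terms defines a matrix of Frobenius norm at most $\sum_{d=1}^k1/d$. So the coefficient matrix in (20) has norm at most $C\ln(2k)$, which proves (19). □

The role of such triangular structure was suggested by Feischl's analysis of nested Galerkin approximations for nonsymmetric problems [8].

**Theorem 2** *There are absolute constants $c,C_0>0$ such that, for $\kappa\ge C_0$, $n\ge3$ and every $\gamma>0$,*
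$$N(R^n,\lambda,L,\gamma)\ge\min\{e^{c\kappa},n/4\}.$$
*This remains true if only $C^\infty$ maps are admitted.*

*Proof* Let $m$ be the largest integer with $2m+1\le n$ and $16C_1\ln(2m)\le\kappa$. For suitable $c$ and $C_0\ge8$, we have $m\ge\min\{e^{c\kappa},n/4\}$. Take $\tau_0=0$. It suffices to defeat a method which makes $m$ queries and returns one of them.

Let $B:=2\lambda I+\frac L4A$, so that $\|B\|\le L/2$. For $u$ as in Lemma 5, (19) gives
$$\|Q_kBu\|\ge4\lambda\|u\|-2\lambda\|u\|\ge\frac4\kappa\|Bu\|.\tag{21}$$

On receiving the query $x_k$, choose a unit vector $q_k$ orthogonal to $x_1,\dots,x_k,q_1,\dots,q_{k-1}$. Define
$$u^k:=\big(-1,\langle x_k,q_1\rangle,\dots,\langle x_k,q_{k-1}\rangle,0,\dots,0\big),\qquad x_k^\perp:=x_k-\sum_{j=1}^{k-1}\langle x_k,q_j\rangle q_j,$$
$$g_k:=\big(\|Bu^k\|^2+4\lambda^2\|x_k^\perp\|^2\big)^{1/2},\qquad d_k:=\sum_{j=1}^k(Bu^k)_jq_j+2\lambda x_k^\perp.$$
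By (21), $\|d_k\|\ge4g_k/\kappa>0$. Answer with the value $g_k^2/(2\gamma)$ and the vector
$$\xi_k:=\frac{Lg_k}{2\gamma}\frac{d_k}{\|d_k\|}.$$

After the last query, choose a unit vector $q_0$ orthogonal to all the $x_k$ and $q_k$. Let $W$ have the columns $q_0,\dots,q_m$, and put
$$F_0(x):=\Big(2\lambda I+\frac L4WAW^T\Big)(x-q_0).$$
Then $F_0\in\mathcal M(R^n,2\lambda,L/2)$ and $x^*=q_0$. Also $F_0(x_k)=WBu^k+2\lambda x_k^\perp$, where $x_k^\perp$ is orthogonal to the range of $W$. Hence
$$\|F_0(x_k)\|=g_k,\qquad\langle d_k,F_0(x_k)\rangle=\|d_k\|^2.$$
Since $r=F_0/\gamma$ and $\nu=0$, the reported values are correct and (8) holds.

Lemma 2 now supplies a $C^\infty$ map in $\mathcal M(R^n,\lambda,L)$ which is consistent with all the answers and has the solution $q_0$. Each query is orthogonal to $q_0$, so $\|x_k-x^*\|\ge1=\|\tau_0-x^*\|$. □

We next show that for small $\gamma$ a single conic constraint rules out any dimension-free bound. As in [11, 13], the solution is hidden in a direction chosen after all the queries are known.

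**Theorem 3** *Let $P=\{(s,z)\in R\times R^{n-1}:\|z\|\le s\}$. There are absolute constants $c,C_0>0$ such that, if $n\ge C_0$ and $L\ge C_0\max\{\lambda,\gamma\}$, then*
$$N(P,\lambda,L,\gamma)\ge e^{cn}.$$

*Proof* By scaling, assume $\max\{\lambda,\gamma\}=1$, and put $\mu:=3-\gamma\in[2,3]$. We shall use
$$F_0(s,z):=\big(3s-9t+\psi(s,z),\ 3z+(9s+1)v\big),\qquad t:=\langle v,z\rangle,\tag{22}$$
where the unit vector $v$ and the 1-Lipschitz function $\psi$ are still to be chosen. Such a map is strongly monotone with modulus 2 and Lipschitz with modulus 11. It thus belongs to $\mathcal M(R^n,2\lambda,L/2)$ when $C_0\ge22$.

*The answers.* For $x=(s,z)\in P$, put
$$\Omega(x,t):=\big(\mu^2\|z\|^2+2\mu(9s+1)t+(9s+1)^2\big)^{1/2},\qquad b(x):=\Omega(x,0)-\mu s.$$
Then $6s+1\le b(x)\le9s+1$. The vector $\gamma x-F_0(x)$ has first component $-(\mu s-9t+\psi)$, and its second component has norm $\Omega=\Omega(x,t)$. When $\Omega>|\mu s-9t+\psi|$, its projection $\gamma\pi_\gamma(x)$ lies on the boundary of $P$ and has first component $(\Omega-\mu s+9t-\psi)/2$. On a cone, $f_\gamma(x)=\langle F_0(x),x\rangle-\frac\gamma2\|x\|^2+\frac\gamma2\|\pi_\gamma(x)\|^2$. So in this case
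$$f_\gamma(x)=\Big(3-\frac\gamma2\Big)\|x\|^2+t+s\psi+\frac{(\Omega-\mu s+9t-\psi)^2}{4\gamma}.\tag{23}$$
We answer each query $x$ with
$$\Big(3-\frac\gamma2\Big)\|x\|^2+\frac{b(x)^2}{4\gamma}\qquad\text{and}\qquad\xi(x):=-\frac{L(1+s)}{8\gamma}(1,0).\tag{24}$$
Take $\tau_0=0$. These answers determine all the queries $x_k=(s_k,z_k)$, $1\le k\le m$. At the cost of two extra queries, we include the origin and the output among them.

*The hidden direction.* Let $\eta>0$ be a small absolute constant. For a uniformly distributed unit vector $v\in R^{n-1}$ and fixed $z$, the probability that $|\langle v,z\rangle|>\eta\|z\|$ is at most $2e^{-(n-1)\eta^2/2}$ [1, Lemma 2.2]. If $m\le e^{\eta^2n/8}$, a union bound provides $v$ such that the numbers $t_k:=\langle v,z_k\rangle$ satisfy
$$|t_k-t_l|\le\eta\|z_k-z_l\|\quad\text{for all }k,l.\tag{25}$$
In particular $|t_k|\le\eta s_k$.

*Matching the values.* The values in (23) and (24) agree when
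$$\big(\Omega(x,t)-\mu s+9t-\psi\big)^2+4\gamma(t+s\psi)-b(x)^2=0.\tag{26}$$
Let a tilde denote division by $1+s$, and note that $1/(1+s)=1-\tilde s$. After division by $(1+s)^2$, the left side of (26) is a function of the five real variables $(\gamma,\tilde s,\|\tilde z\|^2,\tilde t,\tilde\psi)$. This function is independent of $n$ and smooth near $[0,1]^3\times\{(0,0)\}$. It vanishes when $\tilde t=\tilde\psi=0$, and on that compact set its derivative in $\tilde\psi$ is $-2\tilde b+4\gamma\tilde s\le-2$.

By the implicit function theorem and compactness, there are an absolute $\eta_0>0$ and a fixed smooth function $\Phi$ on $[0,1]^3\times[-\eta_0,\eta_0]$ such that
$$\psi=t\,\Phi(\gamma,\tilde s,\|\tilde z\|^2,\tilde t)$$
solves (26). Take $\eta\le\eta_0$, and let $\psi_k$ be this number at $x_k$. Since $\|\tilde x_k-\tilde x_l\|\le3\|x_k-x_l\|/(1+s_k)$, (25) gives
$$|\psi_k-\psi_l|\le C|t_k-t_l|+C|t_k|\,\|\tilde x_k-\tilde x_l\|\le C\eta\|x_k-x_l\|.$$
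With this last constant $C$, define $\psi(x):=\min_k\{\psi_k+C\eta\|x-x_k\|\}$. This function is $C\eta$-Lipschitz, equals $\psi_k$ at $x_k$, and vanishes at 0. For small $\eta$ it is admissible in (22).

At a query, each of $|t|$, $|\psi|$ and $|\Omega(x,t)-\Omega(x,0)|$ is at most $C\eta s$. So, for small $\eta$,
$$|\mu s-9t+\psi|\le4s<\Omega\le13s+1,\qquad5s+1\le\Omega-\mu s+9t-\psi\le10s+1.\tag{27}$$
Thus (23) applies, and the reported values are correct.

*Matching the subgradients.* At a query put $\rho:=(1+s)/\gamma$. From (27) and $\gamma\le1$ we obtain
$$\langle r(x),(1,0)\rangle\le-\rho/2,\qquad\rho/2\le\|r(x)\|\le9\rho,$$
$$\|\nu(x)\|=\mathrm{dist}\big(\gamma x-F_0(x),P\big)\le17\rho\le34\|r(x)\|.$$
Hence the vector $\xi$ in (24) satisfies
$$\|\xi-\nu\|\le\Big(\frac L4+34\Big)\|r\|,\qquad\langle\xi-\nu,r\rangle\ge\Big(\frac L{1296}-34\Big)\|r\|^2.$$
For large $C_0$ this implies (8). By Lemma 2, some $F\in\mathcal M(P,\lambda,L)$ produces all the answers (24) and has the same solution $x^*$ as $F_0$.

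*The solution.* If $\psi$ is replaced by 0 in (22), the solution is $x_v:=(1,-v)/6$, because the map takes the value $2(1,v)$ there. Strong monotonicity of $F_0$ then gives
$$\|x^*-x_v\|\le|\psi(x_v)|/2\le C\eta.$$
Suppose that $\|x_k-x^*\|\le\|x^*\|/2$ for some $k$. Then $\|x_k\|\le1$, so $|t_k|\le\eta$. Comparing components along $(0,v)$, we find
$$\frac16-C\eta\le\|x_k-x^*\|\le\frac{\sqrt2}{12}+C\eta,$$
which is false for small $\eta$. Thus every method with at most $e^{\eta^2n/8}-2$ queries fails, and the theorem follows. □

## 6 A randomized method

Both exponential lower bounds disappear under randomization. We combine gradient sampling on random segments [4, 21] with the online learning viewpoint of [3] and the standard follow-the-leader estimate (cf. [10]). The exponent below is not optimized.

**Theorem 4** *Let $\gamma>0$, $0<\varepsilon<1$ and $\Lambda:=\max\{L,\gamma\}/\min\{\lambda,\gamma\}$. There is a randomized method which, for all $F\in\mathcal M(P,\lambda,L)$ and $\tau_0\in P$, makes at most $C\Lambda^{16}\ln(2\Lambda/\varepsilon)$ queries and returns $\bar x$ with*
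$$\mathbb E\|\bar x-x^*\|^2\le\varepsilon^2\|\tau_0-x^*\|^2.$$
*For $P=R^n$, one may replace $\Lambda$ by $\kappa$.*

*Proof* Scale so that $\gamma=1$. Then $1/\Lambda\le\lambda\le L\le\Lambda$, and $r$ and $\nu$ are Lipschitz with moduli $3\Lambda$ and $4\Lambda$. Put
$$\beta:=6400\Lambda^6,\qquad\theta:=\frac1{64\beta\Lambda^2},\qquad K:=\lceil3/\theta\rceil.$$
We first show that a round of $K+1$ queries reduces $f_\gamma$ by the factor $1-\theta$ in expectation.

Query the current point $\tau$, obtaining $\phi:=f_\gamma(\tau)$ and $\xi_0$. If $\phi=0$, then $\tau=x^*$ and we stop. Otherwise write $r=r(\tau)$, $\nu=\nu(\tau)$ and $\delta:=\sqrt\phi/(20\Lambda^3)$. By (5), $\|r\|^2\le2\phi$ and $0\le\langle\nu,r\rangle\le\phi$.

Let $y\in\operatorname{int}P$ be a point of differentiability of $F$ with $\|y-\tau\|\le\delta$. By (6), $\nabla f_\gamma(y)$ is within $7\Lambda^2\delta$ of $F'(y)^Tr+\nu$. Since $\lambda\|r\|^2+\langle\nu,r\rangle\ge\phi/\Lambda$, it follows that
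$$\|\nabla f_\gamma(y)-\nu\|\le2\Lambda\sqrt\phi,\qquad\langle\nabla f_\gamma(y),r\rangle\ge\frac\phi{2\Lambda}.\tag{28}$$
These gradients are bounded in norm by the known number $M:=\|\xi_0\|+4\Lambda\sqrt\phi$. Choose a ball $S\subset\operatorname{int}P$ all of whose points are within $\min\{\delta,\theta\phi/M\}$ of $\tau$.

Set $z_1:=\tau$. For $k=1,\dots,K$, draw $\zeta_k$ uniformly from $S$, and query a uniform random point of the segment $[\zeta_k,z_k]$. Call the resulting subgradient $\xi_k$, and set
$$\bar\xi_k:=\frac1k\sum_{j=1}^k\xi_j,\qquad z_{k+1}:=\mathrm{Proj}_P(\tau-\bar\xi_k/\beta).$$
Each sampled point has a density, so almost surely it is an interior point where $F$ is differentiable.

If $\xi_1,\dots,\xi_k$ satisfy (28), then the projection inequality and (4) give
$$\beta\|\tau-z_{k+1}\|^2\le\langle\bar\xi_k,\tau-z_{k+1}\rangle\le\phi+2\Lambda\sqrt\phi\,\|\tau-z_{k+1}\|.\tag{29}$$
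Hence $\|\tau-z_{k+1}\|\le\delta$. By induction, (28) holds almost surely for all of $\xi_1,\dots,\xi_K$.

Let $\ell_k(z):=\langle\xi_k,z-\tau\rangle+\frac\beta2\|z-\tau\|^2$. The point $z_{k+1}$ minimizes $\ell_1+\dots+\ell_k$ over $P$. Induction on $K$ therefore gives
$$\sum_k\ell_k(z_{k+1})\le\sum_k\ell_k(z)\qquad\forall z\in P.$$
At the feasible point $z=\tau-r/(4\beta\Lambda)$, (28) gives $\ell_k(z)\le-4\theta\phi$.

By (29), $\ell_1(z_1)-\ell_1(z_2)\le2\phi$. For $k\ge2$, the minimality of $z_k$ and the nonexpansiveness of the projection give
$$\ell_k(z_k)-\ell_k(z_{k+1})\le\langle\xi_k-\bar\xi_{k-1},z_k-z_{k+1}\rangle\le\frac{16\Lambda^2\phi}{\beta k}.$$
Since $16\Lambda^2\ln K\le\beta$, we conclude that
$$\sum_k\ell_k(z_k)\le-4K\theta\phi+3\phi\le-3K\theta\phi.$$

By Fubini's theorem and integration along the sampled segment,
$$\mathbb E\langle\xi_k,z_k-\zeta_k\rangle=\mathbb E\big[f_\gamma(z_k)-f_\gamma(\zeta_k)\big].$$
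The choice of $S$ now yields $\mathbb Ef_\gamma(z_k)\le\phi+\mathbb E\ell_k(z_k)+2\theta\phi$. A uniformly chosen point among $z_1,\dots,z_K$ therefore has expected gap at most $(1-\theta)\phi$, as required.

It remains to find a first point whose gap is controlled by $R:=\|\tau_0-x^*\|$. Query $\tau_0$, obtain $\xi$, and put $\tau_1:=\mathrm{Proj}_P(\tau_0-\xi)$. By (7),
$$\|\xi-F(\tau_0)\|\le2\Lambda\|r(\tau_0)\|,\qquad\text{and hence}\qquad\|\tau_1-\tau_0\|\le3\Lambda\|r(\tau_0)\|.$$
Also $\|r(\tau_0)\|\le3\Lambda R$. The vector $\nu':=\xi+\tau_1-\tau_0$ satisfies $\langle\nu',z-\tau_1\rangle\ge0$ on $P$. So (2) gives
$$f_\gamma(\tau_1)\le\tfrac12\|F(\tau_1)-\nu'\|^2\le C\Lambda^6R^2.$$
After $m$ rounds starting from $\tau_1$, the error bound (3) gives
$$\mathbb E\|\bar x-x^*\|^2\le C\Lambda^8(1-\theta)^mR^2.$$
Since $K$ and $1/\theta$ are $O(\Lambda^8)$, the stated bound follows. If $P=R^n$, we may rescale the answers so that $\gamma=\lambda$, and then $\Lambda=\kappa$. □

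*Remark 2* Theorems 1 and 2 determine the dimension-free deterministic complexity as $e^{\Theta(\kappa)}$ for large $\kappa$. This holds for unconstrained problems with any $\gamma$, and for the worst feasible set with $\gamma=L^2/\lambda$. We have not determined the constant in the exponent. For general $P$ and large $\kappa$, Theorems 1 and 3 also leave open whether a dimension-free deterministic method exists when $L/C_0<\gamma<L^2/\lambda$.
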